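# Exact Worst-Case Efficiency of Binary Bijective-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bijective-contrastive estimation (BCE) fits an energy-based model by classifying data against their images under bijections. We determine how close its binary form can come to maximum likelihood. We measure asymptotic efficiency in the least favorable direction of the energy, for positive densities on $\mathbb R^d$ with $d\ge2$, and we allow discontinuous bijections. With $k$ bijections tuned to the data density, the best efficiency is exactly $(1-1/k)^2$. Suppose instead that we only know that the ratio of the density to a reference varies by a factor of at most $M$. Then the minimax efficiency is exactly $4M/(1+M)^2$ over finite collections of bijections, and exactly $4\sqrt M/(1+\sqrt M)^2$ over arbitrary distributions of bijections. These limits hold for every symmetric proper loss satisfying a mild regularity condition, and cross entropy attains or approaches each of them.

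## 1. Introduction

The likelihood of an energy-based model contains a normalizing constant that usually cannot be computed. Contrastive methods avoid it by solving a classification problem, at some cost in statistical accuracy. In noise-contrastive estimation (NCE, Gutmann and Hyvärinen (2010)), the second class is a prescribed noise distribution. In bijective-contrastive estimation (BCE, Lim et al. (2020)), it is the image of the data under a random bijection.

Lim et al. prove that a sufficiently rich distribution of bijections identifies the data density. They argue that more bijections constrain the density more tightly, and they conjecture that the cross entropy loss causes the failure of the method in high dimension. Their theorem is qualitative. It does not say how much is gained from each additional bijection, from a continuum of bijections, or from another loss.

We answer these three questions for the worst-case asymptotic efficiency of binary BCE. If the bijections may depend on the data density, the best $k$ of them have efficiency $(1-1/k)^2$. Thus one bijection gives no guarantee, while two can keep the asymptotic covariance within four times that of maximum likelihood in every dimension $d\ge2$. If the density is known only up to a factor $M$, finite collections lose a factor asymptotic to $M/4$ at best, and a continuum reduces this to $\sqrt M/4$. No regular symmetric proper loss improves on these values.

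## 2. The Efficiency of BCE

### 2.1. Where Efficiency Is Lost

Suppose that $t_1,\dots,t_k$ preserve the data density $p$, and consider the model $p_\theta\propto pe^{\theta\phi}$ at $\theta=0$. Maximum likelihood uses the score $\phi-\mathbb E\phi$. The BCE gradient at a data point is instead proportional to $\phi-P\phi$, where

$$P\phi=\frac1{2k}\sum_{j=1}^k\big(\phi\circ t_j+\phi\circ t_j^{-1}\big).\tag{1}$$

If $\phi$ is an eigenfunction of $P$ with eigenvalue below one, this gradient is a nonzero multiple of the score. Nothing is lost, however small the multiple. The loss arises when $\phi$ has two components that $I-P$ scales differently, because the gradient then underweights one of them.

Efficiency is therefore governed by a condition number. We find the smallest condition number that any bijections can achieve, whether or not they preserve $p$.

### 2.2. Exact Limits

Throughout, $d\ge2$ and all densities are positive. A *bijection* is a Borel bijection $t$ of $\mathbb R^d$ such that $t$ and $t^{-1}$ preserve Lebesgue null sets. We write $|J_t|$ for its change-of-variables factor. This includes all diffeomorphisms.

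A *design* is the law of a random bijection $t$, with the maps, inverses and Jacobians jointly measurable. Let $s$ equal $t$ or $t^{-1}$ with equal probability, and write $sx=s(x)$. For data $x\sim p$ independent of $s$, and an energy $f$, the objective is

$$\mathcal L(f)=\mathbb E\,\ell\big(f(x)-f(sx)+\log|J_s(x)|\big).\tag{2}$$

With the cross entropy $\ell(z)=\log(1+e^z)$, this is half of Equation (3) of Lim et al., averaged over $t$.

We call $\ell\in C^2(\mathbb R)$ a *proper loss* if $\ell'$ and $\ell''$ are bounded on $(-\infty,0]$ and

$$\ell'(z)=e^z\ell'(-z)>0.\tag{3}$$

Condition (3) makes $\ell(z)+u\ell(-z)$ smallest at the true log odds $z=\log u$. Define

$$b(u)=\ell'(\log u),\qquad u_s(x)=\frac{p(sx)|J_s(x)|}{p(x)},\qquad L\phi(x)=\mathbb E_s\big[b(u_s(x))(\phi(x)-\phi(sx))\big].$$

Take the model $f_\theta=-\log p-\theta\phi$, with $\phi$ bounded and not almost everywhere constant. At $\theta=0$, the gradient of the loss at $x$ is $-L\phi(x)$ and the expected Hessian is $\langle\phi,L\phi\rangle$, with inner products in $L^2(p)$. The usual sandwich variance is therefore $\|L\phi\|^2/\langle\phi,L\phi\rangle^2$. Maximum likelihood has asymptotic variance $1/\operatorname{Var}_p\phi$. We define the *worst-case efficiency* by

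$$e(p)=\inf_\phi\frac{\langle\phi,L\phi\rangle^2}{\|L\phi\|^2\operatorname{Var}_p\phi},\tag{4}$$

where the ratio is zero if $\|L\phi\|$ is zero or infinite.

This number also controls larger models. In every finite-dimensional model through $p$ with bounded scores and nonsingular Fisher information, the sandwich covariance is at most $1/e(p)$ times the inverse Fisher information (Lemma 5).

Definition (4) takes the expectation over $s$ exactly. An unbiased Monte Carlo average has the same expected Hessian and no smaller gradient variance, so our upper bounds apply to it too.

**Theorem 1 (The value of $k$ bijections)** *Fix a density $p$ and an integer $k\ge1$. Consider a design supported on $t_1,\dots,t_k$. Let $B_n$ be the set of maps obtained by composing at most $n$ of the $t_j^{\pm1}$, and let $g=\lim_n|B_n|^{1/n}$. For every proper loss,*

$$e(p)\le\Big(\frac{g-1}{g+1}\Big)^2\le\Big(1-\frac1k\Big)^2.\tag{5}$$

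*There are $k$ bijections, depending on $p$, whose uniform design has $e(p)=(1-1/k)^2$ under cross entropy.*

**Corollary 2 (Finitely many translations)** *A design supported on finitely many translations has $e(p)=0$ for every density $p$ and every proper loss.*

In practice the design must be chosen without knowing $p$. Fix a reference density $q$, such as a fitted normalizing flow, and a number $M\ge1$. Put

$$\mathcal P_M=\{p\propto rq:\ r:\mathbb R^d\to[1,M]\text{ measurable}\},\qquad e_M=\inf_{p\in\mathcal P_M}e(p).$$

The energies in this class differ from $-\log q$ by a function of oscillation at most $\log M$. The design and the loss may depend on $q$ and $M$.

Call a design *singular* if, for almost every $x$, the law of $sx$ is concentrated on a Lebesgue null set. Finite and countable designs are singular. So are designs that perturb only a random proper subset of the coordinates.

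**Theorem 3 (Minimax efficiency)** *For every $q$ and $M\ge1$,*

$$\sup_{\text{all designs}}e_M=\frac{4\sqrt M}{(1+\sqrt M)^2},\qquad\quad\sup_{\text{singular designs}}e_M=\sup_{\text{finite designs}}e_M=\frac{4M}{(1+M)^2}.\tag{6}$$

*These values are the same whether the loss is cross entropy or is optimized over all proper losses. Moreover, let $k\ge2$ and $\rho=\sqrt{2k-1}/k$. Under cross entropy, the $k$ bijections constructed for $q$ in Theorem 1 satisfy*

$$e_M\ge\frac{1-\rho}{(1+\rho)^2}\cdot\frac{4M}{(1+M)^2}.\tag{7}$$

All proofs are in Appendix A. The first factor in (7) exceeds $1/26$ for $k=2$ and tends to one as $k\to\infty$. Two bijections are thus within an absolute constant of the best singular design, for all $d$ and $M$. No singular design reaches the order $M^{-1/2}$.

### 2.3. Variants of the loss

Theorem 3 shows that changing the loss gains nothing once the design is optimized. The loss does matter if every bijection must preserve $q$.

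**Theorem 4 (Designs that preserve the reference)** *Among designs whose bijections preserve $q$, the maximum of $e_M$ is*

$$\frac{8(M+1)}{(M+3)^2}\quad\text{for cross entropy},\qquad\frac{4\sqrt M}{(1+\sqrt M)^2}\quad\text{for the exponential loss }\ell(z)=2e^{z/2}.$$

For large $M$, cross entropy therefore needs bijections that distort $q$. Their random Jacobians shift the classifier's logit. With a suitable law for these shifts, the averaged cross entropy gradient imitates that of the exponential loss. This is how we approach the first value in (6).

### 2.4. Relation to earlier work

The closest work is Lim et al. (2020), which establishes uniqueness of the population minimizer. For symmetric additive noise, (2) is also the conditional NCE objective of Ceylan and Gutmann (2018). For ordinary NCE, Uehara et al. (2018) optimize the loss and Chehab et al. (2022) optimize the noise in a given parametric model. Lee et al. (2023) prove an exponential lower bound for moment-matched Gaussian noise. Koehler et al. (2023) relate the efficiency of score matching to isoperimetric constants, and motivate our use of a least favorable direction. To our knowledge, exact limits over all BCE designs and losses were not known.

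Several of our tools are classical.

- Estimating equations built from Markov generators appear in Baddeley (2000). Under cross entropy, $L$ uses the acceptance rule of Barker (1965). In general, $b$ is a balancing function in the sense of Zanella (2020).
- Lemma 5 is the Kantorovich inequality, familiar from the inefficiency of least squares (Bloomfield and Watson, 1975).
- The upper bound in Theorem 1 adapts the Chebyshev argument of Chung et al. (1994) to maps that need not preserve measure. Srivastava and Trevisan (2018) study related condition number bounds for finite graphs.
- Expansion by toral automorphisms goes back to Margulis (1973). The optimal norm comes from Kesten (1959); see Finkelshtein (2016) for the two-dimensional torus.
- Equation (15) represents the geometric mean as a mixture of harmonic means, as in Kubo and Ando (1980).

The upper bounds in Theorems 3 and 4 come from Lemma 7, which constructs hard densities for an arbitrary design.

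## 3. An example in two dimensions

Let $U:\mathbb R^2\to[0,1)^2$ be a Borel bijection carrying $q$ to the uniform distribution. In the coordinates $\omega=U(x)$, take the two shears

$$t_1(\omega)=(\omega_1+2\omega_2,\ \omega_2),\qquad t_2(\omega)=(\omega_1,\ \omega_2+2\omega_1)\pmod 1.$$

In the original coordinates, $|J_s(x)|=q(x)/q(sx)$. The objective requires five energy evaluations per data point and no sampling. At $p=q$ its worst-case efficiency under cross entropy is exactly $1/4$, and no pair of bijections does better.

The following values of Theorems 3 and 4 show the effect of an imperfect reference.

| Designs and loss | $M=10$ | $M=10^2$ | $M=10^4$ |
|---|---|---|---|
| Singular, best proper loss | 0.331 | 0.039 | 0.0004 |
| Preserving $q$, cross entropy | 0.521 | 0.076 | 0.0008 |
| Unrestricted, best proper loss | 0.730 | 0.331 | 0.039 |

## 4. Consequences for high-dimensional data

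The dimension enters our limits only through $M$. If the error in the reference energy is allowed an oscillation of $cd$, then $M=e^{cd}$. Every design and proper loss then has $e_M\le4e^{-cd/2}$, and every singular design has $e_M\le4e^{-cd}$. In this minimax sense, replacing cross entropy cannot remove the difficulty of high dimension, although a better reference can.

These statements concern asymptotic variance, so they do not diagnose a particular training failure. The hard direction is chosen after the design, and a fixed small model can have higher efficiency. Hard directions and density ratios can be taken smooth, but we do not bound their derivatives. Multiclass objectives are not covered.

Our optimal and nearly optimal designs are piecewise affine in the coordinates $U$, and are discontinuous. The continuum designs also require an expectation over bijections, whose computational cost we do not bound.

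## 5. Conclusion

We have found the exact worst-case efficiency of binary BCE with $k$ tuned bijections, and its exact minimax efficiency over $\mathcal P_M$ for finite, singular and unrestricted designs. Two questions remain. For fixed $k\ge2$ and $M>1$, we determine the optimum only within the factor in (7). We also do not know whether diffeomorphisms can attain Theorem 1.

## Appendix A. Proofs

### Preliminaries

For a proper loss, $b(u)=ub(1/u)$ and $0<b(u)\le C(1+u)$ for some constant $C$. Since $s$ and $s^{-1}$ have the same law, a change of variables gives, for nonnegative or integrable $F$,

$$\mathbb E\,F(x,sx,u_s(x))=\mathbb E\big[u_s(x)F(sx,x,1/u_s(x))\big].\tag{8}$$

In particular $\mathbb Eu_s(x)=1$. The law of $(x,sx)$ weighted by $b(u_s(x))$ is therefore a finite measure, and it is symmetric by (8). Writing $\Delta\phi=\phi(sx)-\phi(x)$, we obtain for bounded functions

$$\langle\phi_1,L\phi_2\rangle=\tfrac12\mathbb E[b(u_s(x))\,\Delta\phi_1\,\Delta\phi_2].\tag{9}$$

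At $f_\theta$, the argument of $\ell$ in (2) is $\log u_s(x)+\theta\Delta\phi$. Differentiating (3) gives

$$\ell''(z)+e^z\ell''(-z)=\ell'(z).$$

Both $\ell'$ and $|\ell''|$ are thus $O(1+e^z)$, so we may differentiate twice under the expectation. The gradient at $x$ is $-L\phi(x)$. By (8) and the last identity, the expected Hessian $\mathbb E[\ell''(\log u_s)(\Delta\phi)^2]$ equals $\langle\phi,L\phi\rangle$, as stated in Section 2.2.

Let $\alpha$ and $\beta$ be the infimum and supremum of $\langle\phi,L\phi\rangle/\operatorname{Var}_p\phi$ over bounded nonconstant $\phi$. Set $\kappa(p)=\beta/\alpha$, with $\kappa(p)=\infty$ if $\alpha=0$. Define

$$\eta(\kappa)=\frac{4\kappa}{(1+\kappa)^2},\qquad\eta(\infty)=0.$$

This function is continuous and decreasing on $[1,\infty]$.

**Lemma 5** *We have $e(p)=\eta(\kappa(p))$. Suppose that $e(p)>0$ and that bounded functions $\phi_1,\dots,\phi_m$ have nonsingular covariance $\Sigma$. Then the matrices $H_{ij}=\langle\phi_i,L\phi_j\rangle$ and $W_{ij}=\langle L\phi_i,L\phi_j\rangle$ satisfy $H^{-1}WH^{-1}\preceq\Sigma^{-1}/e(p)$.*

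**Proof** Restrict the form (9) to a two-dimensional space of bounded centered functions. Let $\alpha'\le\beta'$ be its eigenvalues, with orthonormal eigenvectors $\phi_-,\phi_+$. If $\alpha'=0$, then $\phi_-$ shows that $e(p)=0$. Otherwise, $\phi=\sqrt{\beta'}\phi_-+\sqrt{\alpha'}\phi_+$ satisfies

$$\langle\phi,L\phi\rangle=2\alpha'\beta',\qquad\|\phi\|^2=\alpha'+\beta',\qquad\|L\phi\|^2\ge\alpha'\beta'(\alpha'+\beta'),$$

the last by Bessel's inequality. Hence $e(p)\le\eta(\beta'/\alpha')$. Choosing spaces that contain near-extremizers for $\alpha$ and $\beta$ gives $e(p)\le\eta(\kappa(p))$.

Now suppose that $0<\alpha\le\beta<\infty$. Then $L$ extends to a bounded self-adjoint operator, with spectrum in $[\alpha,\beta]$ on centered functions. By centering and a linear change of basis, assume $\Sigma=I$. Since $(L-\alpha)(\beta-L)\succeq0$ on centered functions,

$$W\preceq(\alpha+\beta)H-\alpha\beta I\preceq\frac{(\alpha+\beta)^2}{4\alpha\beta}H^2.$$

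The second inequality is $((\alpha+\beta)H-2\alpha\beta I)^2\succeq0$. The case $m=1$ gives $e(p)\ge\eta(\kappa(p))$, and the general case gives the matrix bound. ■

**Lemma 6** *The function $\lambda^p(x)=\mathbb E_s[b(u_s(x))1\{sx\ne x\}]$ satisfies $\alpha\le\lambda^p\le\beta$ almost everywhere.*

**Proof** Fix a Borel set $A$, and let $A_i$ be its intersections with the dyadic cubes of side $2^{-n}$. As $n\to\infty$,

$$\sum_i\operatorname{Var}_p1_{A_i}=p(A)-\sum_ip(A_i)^2\to p(A),$$

because $p$ has no atoms. Distinct points eventually lie in different cubes, so monotone convergence gives

$$\sum_i\langle1_{A_i},L1_{A_i}\rangle=\sum_i\mathbb E[b(u_s(x))1\{x\in A_i,\ sx\notin A_i\}]\to\int_A\lambda^p\,dp.$$

Thus $\alpha p(A)\le\int_A\lambda^p\,dp\le\beta p(A)$ whenever $p(A)>0$. ■

**Uniform coordinates.** For a positive density $q$, the successive conditional distribution functions define a Borel bijection onto $(0,1)^d$ that carries $q$ to the uniform law (Rosenblatt, 1952). On the null set where a conditional is undefined, use the standard normal distribution function. Compose each coordinate with a bijection $(0,1)\to[0,1)$ that moves only countably many points, and call the result $U$.

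We describe our designs on $[0,1)^d$ and transfer them to $\mathbb R^d$ through $U$. The Jacobian of $s$ in these coordinates is

$$v_s(x)=\frac{q(sx)|J_s(x)|}{q(x)}.$$

For $p\propto rq$, we have $u_s(x)=v_s(x)r(sx)/r(x)$.

### Proof of Theorem 1

**Step 1 (Upper bound).** The limit $g$ exists because $|B_{n+m}|\le|B_n||B_m|$. Counting reduced words gives $g\le2k-1$, which is the second inequality in (5). For the first, Lemma 5 lets us assume $0<\alpha\le\beta<\infty$.

Fix $n\ge1$. Partition $\mathbb R^d$ into $N=2|B_n|$ Borel sets $A_i$ of probability $1/N$ under $p$. For each $t\in B_n$, the images $tA_i$ also partition $\mathbb R^d$. Therefore

$$\sum_i\sum_{t\in B_n}p(tA_i)=|B_n|,$$

and some $A=A_i$ satisfies $p(\bigcup_{t\in B_n}tA)\le1/2$. Let $A'$ be the complement of this union.

By Lemma 6, $L$ maps bounded functions to essentially bounded functions. Each application of $L$ enlarges the support by at most one step of the maps $t_j^{\pm1}$. So for any polynomial $Q$ of degree at most $n$ with $Q(0)=1$,

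$$0=\langle1_{A'},Q(L)1_A\rangle=p(A)p(A')+\big\langle1_{A'}-p(A'),\,Q(L)(1_A-p(A))\big\rangle.$$

By Cauchy–Schwarz,

$$\max_{[\alpha,\beta]}|Q|\ge\sqrt{p(A)p(A')}\ge\frac1{2\sqrt{|B_n|}}.$$

Write $\kappa=\beta/\alpha$ and $y=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $\alpha=\beta$, then $Q(z)=1-z/\alpha$ contradicts the last display. Otherwise take

$$Q(z)=T_n\Big(\frac{\beta+\alpha-2z}{\beta-\alpha}\Big)\Big/\,T_n\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big),$$

where $T_n$ is the Chebyshev polynomial. The denominator is $(y^n+y^{-n})/2$, so $|Q|\le2y^n$ on $[\alpha,\beta]$. Letting $n\to\infty$ gives $y^2\ge1/g$. Hence

$$e(p)=\eta(\kappa)=\Big(\frac{1-y^2}{1+y^2}\Big)^2\le\Big(\frac{g-1}{g+1}\Big)^2.$$

**Step 2 (Construction).** For $k=1$ the bound is zero and any bijection attains it. Let $k\ge2$. The matrices

$$G_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad G_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

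freely generate a free group (Sanov, 1947). Choose $\gamma_1,\dots,\gamma_k$ that freely generate a subgroup $\Gamma$, for example $\gamma_j=G_1^jG_2G_1^{-j}$. For $k=2$ we may use $G_1,G_2$ themselves, as in Section 3.

Write $\mathbb Z^d$ as a direct sum of copies of $\mathbb Z^2$ and, if $d$ is odd, one copy of $\mathbb Z^3$. Let $\Gamma$ act on each $\mathbb Z^2$ by multiplication. Identify $\mathbb Z^3$ with the symmetric integer $2\times2$ matrices, and let $\gamma$ act by $S\mapsto\gamma S\gamma^\top$. This defines a homomorphism $\pi:\Gamma\to GL_d(\mathbb Z)$.

The stabilizer of any nonzero element of $\mathbb Z^d$ is abelian. To see this, consider a nonzero block. Up to conjugation, its stabilizer in $SL_2(\mathbb R)$ is:

- the upper unipotent group, for a vector;
- that group times $\{\pm I\}$, for a symmetric matrix of rank one;
- the rotation group, for a definite matrix;
- the diagonal group, for an indefinite matrix.

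Since $\Gamma$ is free, its abelian subgroups are trivial or infinite cyclic.

In uniform coordinates for $p$, define

$$t_j(\omega)=\pi(\gamma_j)^\top\omega\pmod1.$$

These are bijections of $[0,1)^d$ that preserve the uniform law.

**Step 3 (Spectrum).** We show that the operator $P$ in (1) has norm at most $\rho=\sqrt{2k-1}/k$ on centered functions. In the Fourier basis, $P$ averages over the maps $\pi(\gamma_j)^{\pm1}$ on $\ell^2(\mathbb Z^d\setminus\{0\})$. It suffices to treat one orbit $O$.

Kesten (1959) proved that averaging over $k$ free generators and their inverses has norm $\rho$ on $\ell^2(\Gamma)$. This handles orbits with trivial stabilizer.

Otherwise, fix $m_0\in O$ with stabilizer $\langle h\rangle$. For each $m\in O$, choose $\chi_m\in\Gamma$ taking $m_0$ to $m$. Every element of $\Gamma$ is uniquely of the form $\chi_mh^i$, and $\gamma\chi_m=\chi_{\gamma m}h^{c(\gamma,m)}$ for some integer $c(\gamma,m)$. Given a finitely supported $F$ on $O$, put

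$$F_N(\chi_mh^i)=N^{-1/2}F(m)1\{1\le i\le N\}.$$

Then $\|F_N\|=\|F\|$. For each $\gamma\in\Gamma$, as $N\to\infty$,

$$\langle F_N,F_N(\gamma\,\cdot)\rangle=\sum_m\overline{F(m)}F(\gamma m)\Big(1-\frac{|c(\gamma,m)|}N\Big)_+\to\langle F,F(\gamma\,\cdot)\rangle.$$

Kesten's bound gives $|\langle F,PF\rangle|\le\rho\|F\|^2$. Since $P$ is self-adjoint, the norm bound follows.

Under cross entropy, $b(u)=u/(1+u)$, so $L=(I-P)/2$. Thus $\kappa(p)\le(1+\rho)/(1-\rho)$, and Lemma 5 gives $e(p)\ge1-\rho^2=(1-1/k)^2$. Step 1 gives equality. ■

### Proof of Corollary 2

Translations commute, so $|B_n|\le(2n+1)^k$ and $g=1$. Apply (5). ■

### Proof of Theorem 3

For a given design and loss, put $K=\sup_{p\in\mathcal P_M}\kappa(p)$, so that $e_M=\eta(K)$. Steps 1–3 bound $K$ from below, and there we may assume $K<\infty$. Steps 4 and 5 give the constructions.

**Step 1 (Planting two values).** For measurable $r_0:\mathbb R^d\to[1,M]$ and $c\in[1,M]$, define

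$$\Lambda_c(x)=\mathbb E_s\big[b\big(v_s(x)r_0(sx)/c\big)1\{sx\ne x\}\big].$$

This is the value that $\lambda^p(x)$ would take if $r_0$ were changed to $c$ at $x$ alone. The integrand is bounded by $G_s(x)=C(1+Mv_s(x))$, which is integrable for $x\sim q$.

**Lemma 7** *For every such $r_0$ and all $c,c'\in[1,M]$,*

$$\operatorname{ess\,sup}\Lambda_c\le K\operatorname{ess\,inf}\Lambda_{c'}.$$

**Proof** Take $a<\operatorname{ess\,sup}\Lambda_c$ and $a'>\operatorname{ess\,inf}\Lambda_{c'}$. Since $q$ has no atoms, there are disjoint sets $A,A'$ of positive measure with $\Lambda_c\ge a$ on $A$ and $\Lambda_{c'}\le a'$ on $A'$. For a Borel set $F$, put

$$R(x,F)=\mathbb E_s[G_s(x)1\{sx\in F,\ sx\ne x\}].$$

Draw $x$ and $x'$ independently from $q$ conditioned on $A$ and on $A'$. Let $D_n,D_n'$ be the dyadic cubes of side $2^{-n}$ containing them. Almost surely $sx\ne x'$ and $sx'\ne x$. Dominated convergence therefore gives

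$$\mathbb E\big[R(x,D_n\cup D_n')+R(x',D_n\cup D_n')\big]\to0.$$

Fix $\varepsilon>0$. For large $n$, there is a value $(D,D')$ of $(D_n,D_n')$, of positive probability, given which this expectation is below $\varepsilon$. Hence $R(\cdot,D\cup D')<\varepsilon$ on a positive-measure subset of $A\cap D$, and also on one of $A'\cap D'$.

Set $r=c$ on $A\cap D$, $r=c'$ on $A'\cap D'$, and $r=r_0$ elsewhere. Let $p\propto rq$, so that $p\in\mathcal P_M$. On $A\cap D$ we have $|\lambda^p-\Lambda_c|\le R(\cdot,D\cup D')$, and the same holds with $c'$ on $A'\cap D'$. Lemma 6 now yields

$$a-\varepsilon\le\beta\le K\alpha\le K(a'+\varepsilon).$$

Let $\varepsilon\to0$, and then let $a,a'$ tend to their limits. ■

**Step 2 (All designs).** For $c>0$, put

$$\lambda_c(x)=\mathbb E_s[b(cv_s(x))1\{sx\ne x\}],\qquad\mu_c=\int\lambda_c\,dq.$$

These integrals are finite. They are positive because $b>0$ and $K<\infty$ rules out $sx=x$ almost surely. Applying (8) under $q$, together with $vb(c/v)=cb(v/c)$, gives

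$$\mu_c=c\,\mu_{1/c}.\tag{10}$$

Take $r_0\equiv\sqrt M$. Then $\Lambda_1=\lambda_{\sqrt M}$ and $\Lambda_M=\lambda_{1/\sqrt M}$. Lemma 7 implies $\mu_{\sqrt M}\le K\mu_{1/\sqrt M}$, so $K\ge\sqrt M$ by (10).

**Step 3 (Singular designs).** For a Borel set $B$, let $\Lambda_c^B$ denote $\Lambda_c$ when $r_0=M$ on $B$ and $r_0=1$ elsewhere. The algebra generated by the dyadic cubes is countable. By Lemma 7, there is a set $\Omega$ of full measure such that

$$\Lambda_1^B(x')\le K\Lambda_M^B(x)\qquad\text{for all }x,x'\in\Omega\tag{11}$$

and every $B$ in this algebra. Shrink $\Omega$ by a null set so that $\mathbb E_sG_s(x)<\infty$ and the law of $sx$ is singular for all $x\in\Omega$.

For fixed $x,x'\in\Omega$, dominated convergence shows that the sets $B$ satisfying (11) form a monotone class. So (11) holds for every Borel set $B$, with the same $\Omega$.

Fix $x'\in\Omega$ and choose a null Borel set $B$ that carries the law of $sx'$. Then $\Lambda_1^B(x')=\lambda_M(x')$. Each $s^{-1}B$ is null, so Fubini's theorem gives $\Pr_s(sx\in B)=0$ for almost every $x$. For such $x$ we have $\Lambda_M^B(x)=\lambda_{1/M}(x)$.

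Integrating (11) over $x$ gives $\lambda_M(x')\le K\mu_{1/M}$. Integrating over $x'$ gives $\mu_M\le K\mu_{1/M}$. Hence $K\ge M$ by (10).

**Step 4 (Finite designs that approach the bound).** For $p\propto rq$ with $1\le r\le M$, write $r_x=r(x)$ and $y=sx$. From here on, $x\sim q$. The Rayleigh quotient of $L$ equals $\mathcal E(\phi)/V_r(\phi)$, where

$$\mathcal E(\phi)=\tfrac12\mathbb E[w\,(\Delta\phi)^2],\qquad w=r_x\,b\big(v_s(x)r_y/r_x\big),\qquad V_r(\phi)=\min_{c\in\mathbb R}\int r(\phi-c)^2dq.\tag{12}$$

Use cross entropy and the $k\ge2$ bijections constructed for $q$ in Theorem 1. Then $v_s=1$, the pair $(x,y)$ is exchangeable, and $w=r_xr_y/(r_x+r_y)$.

To bound $\beta$, observe that

$$w\le\frac M{M+1}r_x,\qquad w=\int_0^\infty e^{-\tau/r_x}e^{-\tau/r_y}\,d\tau.$$

Since $P\succeq-\rho I$ on $L^2(q)$, the second identity gives $\mathbb E[w\phi(x)\phi(y)]\ge-\frac\rho2\int r\phi^2dq$. Therefore

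$$\mathcal E(\phi)=\mathbb E[w\phi(x)^2]-\mathbb E[w\phi(x)\phi(y)]\le\Big(\frac M{M+1}+\frac\rho2\Big)\int r\phi^2dq.$$

Subtracting the best constant from $\phi$, and using $\frac12\le\frac M{M+1}$, we obtain $\beta\le(1+\rho)M/(M+1)$.

To bound $\alpha$, center $\phi$ under $q$ and put $a=r/(1+r)\in[\frac12,1)$. Then

$$w\ge2a_xa_y\ge a_x+a_y-\tfrac12.$$

These inequalities are equivalent to $(r_x-1)(r_y-1)\ge0$ and $(2a_x-1)(2a_y-1)\ge0$. Exchangeability and Jensen's inequality give

$$\mathcal E(\phi)\ge\tfrac14\mathbb E(\Delta\phi)^2+\mathbb E\big[(a_x-\tfrac12)(\Delta\phi)^2\big]\ge\frac{1-\rho}2\int\phi^2dq+\int(a-\tfrac12)(\phi-P\phi)^2dq.$$

Let $\sigma=(1-\rho)/(1+\rho)$. Completing a square shows that

$$(\phi-P\phi)^2\ge\sigma\phi^2-\frac{1-\rho}{2\rho}(P\phi)^2.$$

Since $0\le a-\frac12\le\frac12$ and $\int(P\phi)^2dq\le\rho^2\int\phi^2dq$,

$$\mathcal E(\phi)\ge\sigma\int(a-\tfrac12)\phi^2dq+\frac{1-\rho}2\Big(1-\frac\rho2\Big)\int\phi^2dq\ge\sigma\int a\phi^2dq\ge\frac\sigma{M+1}V_r(\phi).$$

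The middle step uses $1-\rho/2\ge1/(1+\rho)$. Combining the two bounds,

$$K\le M\frac{(1+\rho)^2}{1-\rho}.\tag{13}$$

As $\eta(c\kappa)\ge\eta(\kappa)/c$ for $c\ge1$, this proves (7). Letting $k\to\infty$ and using Step 3 proves the second part of (6).

**Step 5 (Unrestricted designs that approach the bound).** For a bounded positive function $h$, expanding the square gives

$$\tfrac12\iint h(x)h(y)(\phi(x)-\phi(y))^2\,dq(x)\,dq(y)=\Big(\int h\,dq\Big)V_h(\phi).\tag{14}$$

For $h=\sqrt r$ we have $V_r/\sqrt M\le V_h\le V_r$. Independent pairs with weight $\sqrt{r_xr_y}$ thus give condition number at most $\sqrt M$. We approximate this weight using cross entropy.

For $a\in(0,1)$, let $\psi_a$ act on the first coordinate of $[0,1)^d$. It maps $[0,a)$ onto $[0,1-a)$ and $[a,1)$ onto $[1-a,1)$, each by an increasing affine map. Thus $\psi_a^{-1}=\psi_{1-a}$. Let $S_\xi$ be translation by $\xi$ modulo one.

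Fix $\delta\in(0,\frac12)$. Independently draw uniform $\xi,\xi'\in[0,1)^d$, and draw $a$ with density proportional to $(a(1-a))^{-3/2}$ on $[\delta,1-\delta]$. Take

$$t=S_{\xi'}\circ\psi_a\circ S_\xi.$$

The maps $t$ and $t^{-1}$ have the same law. For fixed $x$, the point $y=tx$ is uniform and independent of $v_t(x)$. Given $a$, the Jacobian $v_t(x)$ equals $(1-a)/a$ with probability $a$, and $a/(1-a)$ otherwise. Using the symmetry $a\leftrightarrow1-a$, we find a constant $c_\delta>0$ such that

$$\mathbb E\,b(v_t(x)u)=2\,\mathbb E\frac{a(1-a)u}{a+(1-a)u}=c_\delta\int_\delta^{1-\delta}\frac u{a+(1-a)u}\,\frac{da}{\pi\sqrt{a(1-a)}}.$$

The substitution $a=\sin^2\vartheta$ gives

$$\int_0^1\frac u{a+(1-a)u}\,\frac{da}{\pi\sqrt{a(1-a)}}=\sqrt u.\tag{15}$$

For $u\in[1/M,M]$, the first factor of the integrand is at most $M$. The truncated integrals therefore converge to $\sqrt u$ uniformly on this interval as $\delta\to0$.

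Given $\varepsilon\in(0,1)$, it follows that for small $\delta$ the weight in (12) satisfies

$$(1-\varepsilon)c_\delta\sqrt{r_xr_y}\le\mathbb E[w\mid x,y]\le c_\delta\sqrt{r_xr_y},$$

simultaneously for all $r$ with values in $[1,M]$. Since $x$ and $y$ are independent, (14) yields $K\le\sqrt M/(1-\varepsilon)$. Together with Step 2, this proves the first part of (6). ■

### Proof of Theorem 4

**Step 1 (Upper bounds).** The bound for the exponential loss follows from Theorem 3. For cross entropy, assume $K<\infty$ and apply Lemma 7 with $r_0\equiv1$. Since $v_s=1$,

$$\Lambda_1(x)=\tfrac12\Pr\nolimits_s(sx\ne x),\qquad\Lambda_M(x)=\tfrac1{M+1}\Pr\nolimits_s(sx\ne x).$$

The probability has positive integral, so $K\ge(M+1)/2$. Hence $e_M\le\eta((M+1)/2)=8(M+1)/(M+3)^2$.

**Step 2 (Attainment).** Use $t=S_\xi$ with $\xi$ uniform, so that $x$ and $y=sx$ are independent with law $q$. For the exponential loss, $w=\sqrt{r_xr_y}$, and (14) gives $K\le\sqrt M$.

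For cross entropy, $w=r_xr_y/(r_x+r_y)$. Put $h=r/(r+M)$. The inequality $(M-r_x)(M-r_y)\ge0$ gives $w\ge2Mh(x)h(y)$. Since $2Mh\ge r$, Equation (14) implies

$$\alpha\ge\int\frac r{r+M}\,dq.$$

The representation $w=\int_0^\infty e^{-\tau/r_x}e^{-\tau/r_y}d\tau$ and independence give $\mathbb E[w\phi(x)\phi(y)]\ge0$. Also $w\le r_xr_y/(1+r_y)$. Therefore

$$\beta\le\int\frac r{r+1}\,dq.$$

The ratio of these two integrands is $(r+M)/(r+1)\le(M+1)/2$, so $K\le(M+1)/2$. ■

**Remark (Smooth hard instances).** Mollifying $\phi$ or $r$ preserves its upper and lower bounds and converges almost everywhere. Because bijections preserve null sets, dominated convergence applies to both $\mathcal E(\phi)$ and $V_r(\phi)$ in (12). Restricting to smooth $\phi$ therefore leaves $\alpha$ and $\beta$ unchanged, and restricting to smooth $r$ leaves $K$ unchanged. The hard direction in Lemma 5 is a linear combination of two test functions. Thus all our upper bounds remain valid when $\phi$ and $r$ are required to be $C^\infty$.
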